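# DIFFERENTIAL OPTIMIZATION WITH A BROWNIAN TERM IN THE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how rough a random linear perturbation of the objective must be to make a differential optimization problem well posed. We assume Lipschitz dynamics, a compact constraint set, and a continuous objective that is locally Lipschitz in the state, uniformly in the control. No convexity is assumed. Under an arbitrarily small Brownian perturbation, almost surely every initial point has exactly one Carathéodory weak solution, and the state depends on the initial point locally Hölder continuously with every exponent below one. From a fixed initial point, the explicit time-stepping algorithm converges with every strong order below 3/4, and the number 3/4 is optimal. With three state variables and two controls, the regularity assumptions are sharp. For every random perturbation that starts at zero and is Hölder of exponent above 1/2, some Lipschitz objective gives non-uniqueness almost surely. For the Brownian perturbation, the same happens with an objective that is Hölder of every exponent below one.

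## 1. Introduction

Wang, Tao and Tang [19] introduced the differential optimization problem (DOP), in which the control of a differential equation minimizes a state-dependent objective at each instant. For a jointly convex objective and a compact convex constraint set, they proved that solutions exist and that the solution mapping is closed under perturbations. They also studied subsequential limits of a time-stepping algorithm. Since they do not assume differentiability, the usual route to uniqueness through a Lipschitz feedback is unavailable.

A static optimization problem on a compact set has a unique minimizer after almost every linear perturbation of its objective. We ask what the dynamic version of this fact is. For a continuous path $v:[0,T]\to\mathbb R^m$, consider the problem DOP($v$):

$$
\begin{aligned}
&\dot x(t)=f(x(t))+B(x(t))w(t),\\
&\text{Minimize}\quad g(x(t),w(t))-\langle v(t),w(t)\rangle,\\
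&\text{Subject to}\quad w(t)\in K,\\
&x(0)=x^0 .
\end{aligned}\tag{1}
$$

A *solution* is a Carathéodory weak solution: $x$ is absolutely continuous, $w$ is measurable, the equation holds almost everywhere, and $w(t)$ is a minimizer for every $t$. Controls that agree almost everywhere are identified. Our assumption is weaker than that of [19, Theorem 3.1].

**(A)** The maps $f:\mathbb R^n\to\mathbb R^n$ and $B:\mathbb R^n\to\mathbb R^{n\times m}$ are Lipschitz. The set $K\subset\mathbb R^m$ is nonempty and compact. The function $g$ is continuous on $\mathbb R^n\times K$ and locally Lipschitz in $x$, uniformly in $w\in K$.

Without a perturbation, (A) gives neither existence nor uniqueness. For $\dot x=w$, $K=\{-1,1\}$ and $x^0=0$, the objective $xw$ admits no solution and the objective $-xw$ admits two.

Let $W$ be a standard Brownian motion in $\mathbb R^m$. Under (A), we prove that DOP($\varepsilon W$) is almost surely well posed, for all initial points at once, for each $\varepsilon>0$. Dividing $g$ by $\varepsilon$, we may take $\varepsilon=1$. We also prove, with $n=3$ and $m=2$, that no process starting at zero with Hölder exponent above 1/2 has this effect on all problems satisfying (A).

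The closest earlier results concern a scalar state that switches between two velocities when a Brownian motion crosses a state-dependent threshold. Uniqueness for such models was proved by Burdzy, Frankel and Pauzner [5] and by Bass and Burdzy [2].

Davie [9] proved uniqueness for almost every path when Brownian noise is added to the state equation. In (1) no noise is added to the state, so $(x,W)$ is a degenerate diffusion. Results for degenerate chains, such as [6], require a Hörmander structure and Hölder continuous drift. Leobacher and Szölgyenyi [11] allow degenerate noise and a drift that is Lipschitz off a smooth hypersurface of positive reach. In such settings the Euler scheme has every order below 1/2 [13], and a transformed Milstein scheme has every order below 3/4 under further smoothness [16]. Rates for nondegenerate noise are given in [8].

These results need no variational structure, but they do not cover (A). Here the switching surfaces may be nonsmooth, intersect or accumulate, and the minimizer need not be Lipschitz between them.

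We use instead that the minimizer is the $v$-gradient of a value function which is Lipschitz in $x$. The $x$-derivative of the velocity is therefore a $v$-divergence of bounded functions, up to a bounded term. Diffusion in $v$ alone is just strong enough to absorb it.

Several tools are borrowed. Gaussian smoothing of a value function is familiar in online optimization [1]. Energy estimates for moments of flow derivatives appear, for nondegenerate noise, in [4]. Comparison of arbitrary solutions with an almost Lipschitz flow follows Shaposhnikov [17]. Lemma 2.3 is in the spirit of the uniform local time bounds of [3]. The counterexamples use random shears [15] with one active scale at a time, as in [7, 10].

Section 2 collects estimates on the value function. Existence is proved in Section 3, and uniqueness and stability in Section 4. Section 5 treats the algorithm, and Section 6 contains the examples showing sharpness.

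## 2. Preliminaries

We assume (A) throughout Sections 2–5. Fix $R$ and consider initial points with $|x^0|\le R$. By Gronwall's inequality, the trajectories, approximate trajectories and iterates in our theorems stay in a fixed ball. After composing the data with the projection onto that ball, we may suppose that $f,B$ are bounded and that $g$ is globally Lipschitz in $x$.

Put $M=1+\sup|f|+\sup|B|\max_K|w|$. Let $\mathcal Y$ be the set of $M$-Lipschitz curves on $[0,T]$ with $|y(0)|\le R+1$. They lie in the ball $\mathbb B$ of radius $R+1+MT$ about the origin.

Let $P_h$ be convolution in $v$ with the density $p_h$ of $W(h)$. Define

$$
H(x,v)=\max_{w\in K}\{\langle v,w\rangle-g(x,w)\},\qquad H_h=P_hH,\qquad \Gamma_h=H_h-H .
$$

We write $\nabla$ for derivatives in $v$ and $D$ for derivatives in $x$. The function $H$ is Lipschitz, and it is convex in $v$. Hence $0\le\Gamma_h\le C\sqrt h$, and $\Gamma_h$ is nondecreasing in $h$ and $C$-Lipschitz in $x$. Also, $\nabla H_h$ takes values in $\operatorname{conv}K$ and is $Ch^{-1/2}$-Lipschitz in $x$.

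We write $w\in\partial_\delta H(x,v)$ if

$$
q(z):=H(x,z)-H(x,v)-\langle w,z-v\rangle+\delta\ge0\quad\text{for all }z. \tag{2}
$$

This holds whenever $w\in K$ minimizes $g(x,\cdot)-\langle v,\cdot\rangle$ up to an error $\delta$.

**Definition 2.1.** Events indexed by small $h>0$ hold *with overwhelming probability* (w.o.p.) if their complements have probability $O(h^p)$ for every $p$. We write $Y_h\prec a_h$ if $Y_h\le h^{-\eta}a_h$ w.o.p. for every $\eta>0$.

We put $\ell=\log(1/h)$. Deterministic constants, including those in Definition 2.1, depend on the data only through $n,m,T,R$, the bounds on $f,B,K$, and the Lipschitz constants of $f,B,H$. They are thus uniform under mollification of $f,B,H$ in $x$.

**Lemma 2.2.** *Let $|v'-v|\le r$, $2h\le r^2$ and $w\in\partial_\delta H(x,v)$. Then*

(i) $\Gamma_{r^2}(x,v')\le C\,\Gamma_{2r^2}(x,v)$;

(ii) $|w-\nabla H_h(x,v')|\le Ch^{-1/2}\big(\Gamma_{2r^2}(x,v)+\delta\big)$;

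(iii) $|\nabla^2H_h(x,v)|\le Ch^{-1}\Gamma_{2h}(x,v)$.

*Proof.* The function $q$ in (2) is convex and nonnegative. Since $p_{r^2}(z-v')\le Cp_{2r^2}(z-v)$,

$$
P_{2h}q(v')\le P_{r^2}q(v')\le CP_{2r^2}q(v)=C\big(\Gamma_{2r^2}(x,v)+\delta\big).
$$

For (i), take an exact subgradient, so that $\delta=0$, and use $\Gamma_{r^2}(x,v')=P_{r^2}q(v')-q(v')$. For (ii) and (iii), use $\nabla P_hq=\nabla H_h-w$ and $|\nabla^ip_h|\le Ch^{-i/2}p_{2h}$ for $i=1,2$, again with $\delta=0$ in (iii). ∎

The next estimate is uniform over curves, including curves that depend on the whole Brownian path.

**Lemma 2.3.** *We have*

$$
S(h):=\sup_{y\in\mathcal Y}\frac1h\int_0^T\Gamma_h(y(t),W(t))\,dt\prec1 .
$$

*Proof.* Fix $\gamma\in(0,1)$. Divide $[0,T]$ into equal intervals of length $\tau\in[h^{1-\gamma},2h^{1-\gamma}]$, and put $r=\ell\sqrt\tau$. Fix one of these intervals $I=[s,s+\tau]$ and a point $x$. If $|v-W(s)|\le r$, Lemma 2.2(i) gives

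$$
\int_0^\tau P_u\Gamma_h(x,v)\,du=\int_0^h(H_{\tau+u}-H_u)(x,v)\,du\le h\Gamma_{2\tau}(x,v)\le c,
$$

where $c=Ch\Gamma_{2r^2}(x,W(s))$ is measurable with respect to the Brownian filtration $\mathcal F_s$.

Let $\sigma$ be the minimum of $s+\tau$ and the first time after $s$ at which $|W-W(s)|=r$. By the Markov property, $A_t=\int_s^{t\wedge\sigma}\Gamma_h(x,W(u))\,du$ satisfies $\mathbb E[A_\infty-A_t\mid\mathcal F_t]\le c$ for $t\ge s$. Iterating this inequality, as in Khas'minskii's lemma, gives $\mathbb E[A_\infty^k\mid\mathcal F_s]\le k!\,c^k$. Thus $\mathbb P(A_\infty>\ell^2c)\le2e^{-\ell^2/2}$. Moreover, $\sigma=s+\tau$ w.o.p.

Consequently, w.o.p., for all $I$ and all $x$ in an $h$-net of $\mathbb B$ with $O(h^{-n})$ points,

$$
\int_I\Gamma_h(x,W(t))\,dt\le C\ell^2h\,\Gamma_{2r^2}(x,W(s))\le C\ell^2\frac h\tau\int_I\Gamma_{4r^2}(x,W(t))\,dt .
$$

The second inequality is again Lemma 2.2(i). On $I$, each $y\in\mathcal Y$ stays within $C\tau$ of a point of the net. Replacing that point by $y(t)$ changes each integral by at most $C\tau^2$. Summing over $I$, we obtain

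$$
S(h)\le Ch^{-\gamma}+C\ell^4S(4\ell^2\tau)\quad\text{w.o.p.}
$$

Therefore $S(h)\prec h^{-\beta}$ implies $S(h)\prec h^{-\max\{\gamma,(1-\gamma)\beta\}}$. Starting from the deterministic bound with $\beta=1/2$, finitely many iterations give $S(h)\prec h^{-\gamma}$. Since $\gamma$ is arbitrary, the lemma follows. ∎

From now on $h=T/N$ is small, $t_k=kh$, $W_k=W(t_k)$ and $\bar\Gamma=\Gamma_{2\ell^2h}$. W.o.p. we have $|W(t)-W_k|\le\ell\sqrt h$ on every $[t_k,t_{k+1}]$. On that event, Lemma 2.2(i) gives

$$
\bar\Gamma(y(t_k),W_k)\le C\Gamma_{4\ell^2h}(y(t),W(t))+Ch,\qquad t\in[t_k,t_{k+1}].
$$

Hence Lemma 2.3 yields

$$
\sup_{y\in\mathcal Y}\int_0^T\bar\Gamma(y(t),W(t))\,dt\prec h,\qquad
\sup_{y\in\mathcal Y}\sum_{k=0}^N\bar\Gamma(y(t_k),W_k)\prec1. \tag{3}
$$

## 3. Existence of the solution for DOP($W$)

Fix $\eta>0$. By (3), Lemma 2.2(ii) and the Lipschitz bound on $\nabla H_h$, the following holds w.o.p. For every $y\in\mathcal Y$ and every measurable $w(t)\in\partial_{\delta(t)}H(y(t),W(t))$, with $\delta\ge0$ integrable,

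$$
\sum_{k<N}\int_{t_k}^{t_{k+1}}|w(t)-\nabla H_h(y(t_k),W_k)|\,dt\le h^{1/2-\eta}+Ch^{-1/2}\int_0^T\delta(t)\,dt. \tag{4}
$$

By the Borel–Cantelli lemma, almost surely (4) holds for all large $N$. Taking integer $R$ and rational $\eta$, we may use a single null set.

**Theorem 3.1.** *Assume (A). Almost surely, DOP($W$) has a solution for every $x^0\in\mathbb R^n$.*

*Proof.* The map $(t,x)\mapsto\partial_0H(x,W(t))$ has closed graph and nonempty convex values in $\operatorname{conv}K$. We apply the existence theorem for upper semicontinuous convex-valued inclusions and the measurable selection lemma, in the form of [14] and [19, Lemmas 2.2 and 2.3]. They give $x\in\mathcal Y$ with $x(0)=x^0$ and a measurable $\tilde w$ such that, almost everywhere,

$$
\dot x=f(x)+B(x)\tilde w,\qquad \tilde w(t)\in\partial_0H(x(t),W(t)).
$$

The set of minimizers at $(x(t),W(t))$ is nonempty and has closed graph in $t$, so it has a measurable selection $w$. Both $w$ and $\tilde w$ satisfy (4) with $y=x$ and $\delta=0$. Letting $h\to0$ gives $w=\tilde w$ almost everywhere. Thus $(x,w)$ solves (1). ∎

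## 4. Uniqueness and stability analysis for DOP($W$)

We compare solutions with the smoothed discrete flow

$$
b_h=f+B\nabla H_h,\qquad \psi_v(x)=x+hb_h(x,v),\qquad \Phi_{i,k}=\psi_{W_{k-1}}\circ\dots\circ\psi_{W_i}.
$$

Suppose for the moment that $f,B,H$ have been mollified in $x$, and let $B_j$ be the columns of $B$. Then

$$
A:=Db_h=G_0+\sum_{j=1}^m\partial_{v_j}G_j,\qquad G_j=B_j\,DH_h,\qquad G_0=Df+\sum_j(\partial_{v_j}H_h)DB_j. \tag{5}
$$

Here $|G_0|,|G_j|\le C$ and $|A|,|\nabla G_j|\le Ch^{-1/2}$. In particular, $\psi_v$ is a diffeomorphism, with Jacobian

$$
J:=\det(\mathrm{Id}+hA)=1+h\operatorname{tr}A+O(h).
$$

**Lemma 4.1.** *Consider mollified data, and let $\kappa\ge0$. For $i\le\nu<k$, let $L_\nu(x,v)$ be continuous $d\times d$ matrices with $|L_\nu|\le C_0$. Suppose that, as quadratic forms,*

$$
J^{-1}L_\nu^{\top}L_\nu\le(1+\kappa h)\mathrm{Id}+h\sum_{j=1}^m\big(\partial_{v_j}E_{\nu j}-E_{\nu j}^2\big), \tag{6}
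$$

*where the matrices $E_{\nu j}(x,v)$ are symmetric and bounded, with bounded $v$-derivatives. Let $\Pi(x)=L_{k-1}\cdots L_i$, with $L_\nu$ evaluated at $(\Phi_{i,\nu}(x),W_\nu)$. Then*

$$
\int_{\mathbb B}\big|\mathbb E\big[\mathbf 1_{\{|W_k|\le1/h\}}\Pi(x)\big]\big|\,dx\le C(d,C_0)\,h^{-m}e^{\kappa(t_k-t_i)}.
$$

*Proof.* We work in $L^2(\mathbb R^{n+m};\mathbb R^d)$. Let $\mathcal M_\nu$ be multiplication by $J^{-1/2}L_\nu$. For $Z=P_hU$, integration by parts in (6) gives

$$
\begin{aligned}
\|\mathcal M_\nu Z\|^2
&\le(1+\kappa h)\|Z\|^2-h\sum_j\int\big(2\langle E_{\nu j}Z,\partial_{v_j}Z\rangle+|E_{\nu j}Z|^2\big)\\
&\le(1+\kappa h)\|Z\|^2+h\|\nabla Z\|^2\le(1+\kappa h)\|U\|^2 .
\end{aligned}
$$

The last step uses Plancherel's theorem and $(1+h|\xi|^2)e^{-h|\xi|^2}\le1$. Taking adjoints gives $\|P_h\mathcal M_\nu^*\|\le e^{\kappa h}$.

The operator $\mathcal UZ(x,v)=J(x,v)^{1/2}Z(\psi_v(x),v)$ is unitary. Put $\mathcal T_\nu=\mathcal M_\nu^*\mathcal UP_h$. Grouping each $P_h$ with the factor $\mathcal M_{\nu+1}^*$ that follows it, we get

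$$
\|\mathcal T_i\cdots\mathcal T_{k-1}\|\le Ce^{\kappa(t_k-t_i)}.
$$

By the Markov property,

$$
\mathcal T_i\cdots\mathcal T_{k-1}U(x,v)=\mathbb E\big[\Pi(x)^\top U(\Phi_{i,k}(x),W_k)\mid W_i=v\big].
$$

Let $U$ be a coordinate vector times the indicator of $3\mathbb B\times\{|v|\le1/h\}$. Then $\|U\|\le Ch^{-m/2}$, and $\Phi_{i,k}(2\mathbb B)\subset3\mathbb B$. If $i\ge1$, the density of $W_i$ has $L^2$ norm at most $Ch^{-m/4}$. The Cauchy–Schwarz inequality now proves the claim, even with $2\mathbb B$ in place of $\mathbb B$.

If $i=0$, remove the bounded deterministic factor $L_0(x,0)$ and change variables by $\psi_0$. This reduces the claim to the case $i=1$. ∎

**Lemma 4.2.** *For each $\eta>0$, w.o.p., for all $i\le k$ and all $x,y\in\mathbb B$,*

$$
|\Phi_{i,k}(x)-\Phi_{i,k}(y)-(x-y)|\le h^{-\eta}(t_k-t_i)^{1/2}\big(|x-y|+h^2\big). \tag{7}
$$

*Proof.* First take mollified data. Fix $i<k$ and an even integer $p>n$. Put

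$$
\theta=(t_k-t_i)^{-1/2},\qquad \mathcal A=\begin{pmatrix}A&\theta A\\0&0\end{pmatrix},\qquad L_\nu=(\mathrm{Id}+h\mathcal A)^{\otimes p}.
$$

Since $h^2|\mathcal A|^2\le C\theta^2h\le C$, expansion gives

$$
J^{-1}L_\nu^\top L_\nu=\mathrm{Id}+h\mathcal L(A)+O(\theta^2h).
$$

Here $\mathcal L$ is a linear map into the symmetric matrices, independent of $(x,v)$, with norm at most $C_p\theta$. By (5), condition (6) holds with $E_{\nu j}=\mathcal L(G_j)$ and $\kappa=C_p\theta^2$.

By induction, the product of the matrices $\mathrm{Id}+h\mathcal A$ along the orbit is

$$
\begin{pmatrix}D\Phi_{i,k}&\theta(D\Phi_{i,k}-\mathrm{Id})\\0&\mathrm{Id}\end{pmatrix}.
$$

The $p$-th power of each of its entries is a nonnegative entry of $\Pi$. Lemma 4.1 therefore gives

$$
\mathbb E\Big[\mathbf 1_{\{|W_k|\le1/h\}}\int_{\mathbb B}|\theta(D\Phi_{i,k}-\mathrm{Id})|^p\,dx\Big]\le C_ph^{-m}.
$$

Let $Y_{i,k}$ be the $C^{1-n/p}(\mathbb B)$ seminorm of $x\mapsto\theta(\Phi_{i,k}(x)-x)$. By Morrey's inequality,

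$$
\mathbb E\big[\mathbf 1_{\{|W_k|\le1/h\}}Y_{i,k}^p\big]\le C_ph^{-m}.
$$

For fixed $h$, the flows converge pointwise as the mollification is removed. By Fatou's lemma, this bound also holds for the original data.

Finally, $|x-y|^{1-n/p}\le h^{-2n/p}(|x-y|+h^2)$, and $\max_k|W_k|\le1/h$ w.o.p. Since $p$ is arbitrarily large, Markov's inequality and a union bound over $i,k$ prove (7). ∎

Let $y_k=y(t_k)$ for some $y\in\mathcal Y$, and define the *residuals* $e_k=y_{k+1}-\psi_{W_k}(y_k)$. We have

$$
y_k-\Phi_{0,k}(y_0)=\sum_{i<k}\big[\Phi_{i+1,k}(y_{i+1})-\Phi_{i+1,k}(\psi_{W_i}(y_i))\big].
$$

On the event (7), it follows that

$$
\max_k|y_k-\Phi_{0,k}(y_0)|\le Ch^{-\eta}\Big(h+\sum_k|e_k|\Big). \tag{8}
$$

Call $(y,w)$ an *approximate solution* if $y$ is absolutely continuous, $w$ is measurable with values in $K$, and $\zeta=\dot y-f(y)-B(y)w$ satisfies $|\zeta|\le1$. Let $\delta(t)$ be the amount by which $w(t)$ fails to minimize $g(y(t),\cdot)-\langle W(t),\cdot\rangle$ on $K$. Define the defect

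$$
\mathcal D(y,w)=\int_0^T|\zeta|\,dt+\Big(\int_0^T\delta\,dt\Big)^{1/2}.
$$

**Theorem 4.3.** *Assume (A). Almost surely, for every $R>0$ and $\eta\in(0,1/2)$ there is a finite random constant $C$ with the following property. If two approximate solutions start in the ball of radius $R$ and*

$$
\rho:=|y(0)-y'(0)|+\mathcal D(y,w)+\mathcal D(y',w'),
$$

*then*

$$
\|y-y'\|_\infty\le C\rho^{1-\eta},\qquad \|w-w'\|_{L^1}\le C\rho^{1/2-\eta}.
$$

*In particular, almost surely DOP($W$) has exactly one solution for every $x^0$. Its state is adapted to $W$.*

*Proof.* Almost surely, (4) and (7) hold for all large $N$. By (4), the residuals of $y$ satisfy

$$
\sum_k|e_k|\le C\big(h^{1/2-\eta}+\mathcal D+h^{-1/2}\mathcal D^2\big),\qquad \mathcal D=\mathcal D(y,w).
$$

Hence (8) gives

$$
\max_k|y(t_k)-\Phi_{0,k}(y(0))|\le Ch^{-2\eta}\big(h^{1/2}+\mathcal D+h^{-1/2}\mathcal D^2\big). \tag{9}
$$

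Apply this to $y$ and $y'$, and use (7) to compare the two discrete orbits. We obtain

$$
\|y-y'\|_\infty\le Ch^{-2\eta}\big(h^{1/2}+\rho+h^{-1/2}\rho^2\big).
$$

For small $\rho>0$, choose $h\asymp\rho^2$. This gives $\|y-y'\|_\infty\le C\rho^{1-4\eta}$. Next, (4) gives

$$
\|w-w'\|_{L^1}\le2h^{1/2-\eta}+Ch^{-1/2}\big(\rho^2+\|y-y'\|_\infty\big),
$$

and here we choose $h\asymp\rho$. Since $\eta$ may be taken arbitrarily small, both estimates follow.

If $\rho=0$, let $h\to0$. If $\rho$ is bounded away from zero, the estimates follow from boundedness. Finally, (9) shows that the solution is a limit of adapted discrete orbits. ∎

**Remark 4.4.** Theorem 4.3 gives a quantitative counterpart of the closedness result [19, Theorem 4.1]. Suppose that $g$ is locally Lipschitz on $\mathbb R^n\times\mathbb R^m$. Perturb $K$ in Hausdorff distance, and $g$ and $W$ uniformly, by at most a small $\epsilon$. In any solution of the perturbed problem, replace the control by a measurably chosen nearest point of $K$. This produces an approximate solution with $|\zeta|,\delta\le C\epsilon$. Its state is therefore within $C\epsilon^{1/2-\eta}$ of the solution of DOP($W$) with the same initial point.

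## 5. The algorithm for DOP($W$)

Applied to (1), the time-stepping algorithm of [19] reads

$$
x_{k+1}=x_k+h\big(f(x_k)+B(x_k)w_k\big),\qquad w_k\in\operatorname*{argmin}_{w\in K}\{g(x_k,w)-\langle W_k,w\rangle\}, \tag{10}
$$

with $x_0=x^0$. It involves no smoothing.

**Theorem 5.1.** *Assume (A), and let $x$ be the state of the solution of DOP($W$).*

(i) *Almost surely, for all $R,\eta>0$ there is a finite random $C$ such that $\max_k|x_k-x(t_k)|\le Ch^{1/2-\eta}$ for all $N$, all $|x^0|\le R$ and all choices of minimizers.*

(ii) *Fix $x^0$, and let each $w_k$ be $\mathcal F_{t_k}$-measurable. For all $p\ge1$ and $\eta>0$,*

$$
\Big(\mathbb E\max_k|x_k-x(t_k)|^p\Big)^{1/p}\le C_{p,\eta}\,h^{3/4-\eta}.
$$

For (ii) we need a version of (8) that retains cancellations. For an interval of indices $I=[i,k)$, put $|I|=t_k-t_i$ and $e(I)=\sum_{\nu\in I}e_\nu$. Define

$$
\|e\|_{q}=\sup\Big(\sum_I|e(I)|^q\Big)^{1/q},
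$$

where the supremum is over families of disjoint intervals. The proof of the next lemma is a bisection argument of the kind used in Young integration [20].

**Lemma 5.2.** *Let $\eta<1/2$. On the event (7), every sequence as in (8) satisfies*

$$
\max_k|y_k-\Phi_{0,k}(y_0)|\le C\ell^2h^{-3\eta}\big(\|e\|_2+h\big).
$$

*Proof.* For $I=[i,k)$ put $\Delta_I=y_k-\Phi_{i,k}(y_i)$. If $I$ is split into a left part $I'$ and a right part $I''$, then (7) gives

$$
|\Delta_I-\Delta_{I'}-\Delta_{I''}|\le h^{-\eta}|I''|^{1/2}\big(|\Delta_{I'}|+h^2\big).
$$

Fix an interval $I_0$. Let $V$ be the maximum of $(\sum|\Delta_I|^2)^{1/2}$ over families of disjoint subintervals of $I_0$. Bisect any $I\subset I_0$ repeatedly down to single steps. There are at most $C\ell$ generations, and the Cauchy–Schwarz inequality in each generation gives

$$
|\Delta_I|\le|e(I)|+C\ell h^{-\eta}|I|^{1/2}(V+h).
$$

Summing squares over disjoint intervals yields

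$$
V\le\|e\|_2+C\ell h^{-\eta}|I_0|^{1/2}(V+h).
$$

Thus $V\le2\|e\|_2+h$ whenever $|I_0|\le(2C\ell h^{-\eta})^{-2}$. Divide $[0,k)$ into $O(\ell^2h^{-2\eta})$ such intervals and telescope over them as in (8). ∎

We also use Lépingle's inequality [12]. For martingale differences $e_k$, $q>2$ and $p\ge2$, it states that

$$
\mathbb E\|e\|_q^p\le C_{p,q}\,\mathbb E\Big(\sum_k|e_k|^2\Big)^{p/2}.
$$

Since $\|e\|_2\le N^{1/2-1/q}\|e\|_q$, martingale differences satisfy

$$
|e_k|\le Ch\ \text{ and }\ \sum_k|e_k|\prec h^{1/2}\quad\Longrightarrow\quad\|e\|_2\prec h^{3/4}. \tag{11}
$$

*Proof of Theorem 5.1.* By Lemma 2.2(ii), the residuals of (10) are at most $C\sqrt h\,\bar\Gamma(x_k,W_k)$. Part (i) follows from (3), (8), (9) and the Borel–Cantelli lemma. We prove (ii) in four steps.

**Step 1: comparison with the smoothed flow.** The point $y_k=x_{k+1}$ is $\mathcal F_{t_k}$-measurable. A convex function is differentiable almost everywhere, so almost surely $w_{k+1}=\nabla H(y_k,W_{k+1})$. Hence the residuals of this shifted sequence,

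$$
e_k=hB(y_k)\big(w_{k+1}-\nabla H_h(y_k,W_k)\big),
$$

are martingale differences. By Lemma 2.2(ii), w.o.p. $|e_k|\le C\sqrt h\,\bar\Gamma(x_{k+1},W_{k+1})$ for all $k$. Now use (3), (11) and Lemma 5.2. By (7) and the bound $Mh$ on each step, undoing the shift costs an error $\prec h$. Thus

$$
\max_k|x_k-\Phi_{0,k}(x^0)|\prec h^{3/4}. \tag{12}
$$

**Step 2: doubling the step.** Let $N$ be even, and indicate the step size by a superscript. We claim that

$$
\max_j|\Phi^h_{0,2j}(x^0)-\Phi^{2h}_{0,j}(x^0)|\prec h^{3/4}. \tag{13}
$$

It suffices to prove this for mollified data, with uniform constants. By (7), we may also replace $x^0$ by a point $X_0$ that is independent of $W$ and uniform in the ball of radius $h$ about $x^0$. We include $X_0$ in $\mathcal F_0$ and put $X_k=\Phi^h_{0,k}(X_0)$.

For even $k$, the residual of $(X_k)$ in the scheme with step $2h$ is $e_k'+e_k''$, where

$$
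\begin{aligned}
e'_k&=h\big[b_h(X_{k+1},W_{k+1})-b_{2h}(X_{k+1},W_k)\big],\\
e''_k&=h\big[b_h(X_k,W_k)+b_{2h}(X_{k+1},W_k)-2b_{2h}(X_k,W_k)\big].
\end{aligned}
$$

Since $P_hb_h=b_{2h}$ and $X_{k+1}$ is $\mathcal F_{t_k}$-measurable, the $e'_k$ are martingale differences. Compare both gradients in $e'_k$ with a subgradient at $(X_{k+1},W_{k+1})$. W.o.p. this gives $|e'_k|\le C\sqrt h\,\bar\Gamma(X_{k+1},W_{k+1})$. Hence $\|e'\|_2\prec h^{3/4}$ by (3) and (11).

To treat $e''$, define

$$
Q(x,v)=H_h(x,v)+H_{2h}(\psi_v(x),v)-2H_{2h}(x,v),\qquad \gamma=h+\Gamma_{8h}\le C\sqrt h .
$$

By Lemma 2.2(iii), the dependence of $\psi_v$ on $v$ contributes $O(h|\nabla^2H_h|)=O(\gamma)$ to $\nabla Q$. Together with Lemma 2.2(ii), this gives

$$
|Q|\le C\gamma,\qquad|\nabla Q|\le Ch^{-1/2}\gamma,\qquad e''_k=\tilde e_k+O(h\gamma_k),
$$

where $\tilde e_k=hB(X_k)\nabla Q(X_k,W_k)$ and $\gamma_k=\gamma(X_k,W_k)$. By (3), $\sum_k\gamma_k\prec1$. In view of Lemma 5.2, claim (13) will follow once we prove $\|\tilde e\|_2\prec h^{3/4}$.

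**Step 3: cancellation in $\tilde e$.** Let $\theta\in\mathbb R^n$ satisfy $|\theta|\le c/h$, where $c\le1$ will be fixed below. Put

$$
z=h\langle\theta,B\nabla Q\rangle,\quad u=h|\theta|^2\gamma^2,\quad E_j=2\langle\theta,B_j\rangle Q-\operatorname{tr}G_j,\quad s=h\sum_j\partial_{v_j}E_j .
$$

Then $z^2\le Cu\le C'c^2$. By (5), there is $C_1$, independent of $c$, such that

$$
J^{-1}e^{2z}\le1+s+C_1(u+h),\qquad h\sum_jE_j^2\le C_1(u+h).
$$

Choose $c$ so small that, for small $h$, we have $|s|\le1/2$ and $e^{-8C_1u}\le1-4C_1u$. The scalar $L=e^{z-4C_1u}$ then satisfies

$$
J^{-1}L^2\le1+s+C_1(u+h)-2C_1u\le1+2C_1h+s-h\sum_jE_j^2 .
$$

This is (6) with $\kappa=2C_1$. The case $\theta=0$ shows that $L=1$ also satisfies (6).

Given an interval $I$, apply Lemma 4.1 on $[0,N)$, using $L$ at the even indices of $I$ and $1$ elsewhere. Put $\alpha_k=\sqrt h\,\gamma_k$, and take all sums over even indices. Since $h\gamma_k^2\le Ch\alpha_k$ and the density of $X_0$ is at most $Ch^{-n}$,

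$$
\mathbb E\Big[\mathbf 1_{\{|W_N|\le1/h\}}\exp\big(\langle\theta,\tilde e(I)\rangle-C|\theta|^2h\,\alpha(I)\big)\Big]\le Ch^{-m-n}.
$$

Consequently, w.o.p.,

$$
\langle\theta,\tilde e(I)\rangle\le C|\theta|^2h\,\alpha(I)+\ell^2
$$

for all $I$ and all $\theta$ equal to $\pm c2^{-i}h^{-1}$ times a coordinate vector, with $0\le i\le2\ell$.

We always have $\alpha(I)\le C$. If $\alpha(I)\ge h$, we can choose $|\theta|\asymp(h\alpha(I))^{-1/2}$, which gives

$$
|\tilde e(I)|\le C\ell^2\big(h\,\alpha(I)\big)^{1/2}.
$$

If $\alpha(I)<h$, the same bound follows from $|\tilde e_k|\le C\alpha_k$. Therefore, w.o.p., $\|\tilde e\|_2^2\le C\ell^4h\sum_k\alpha_k$, and the right side is $\prec h^{3/2}$. This proves (13).

**Step 4: conclusion.** Sum (13) over the step sizes $h/2,h/4,\dots$. Both the errors and the exceptional probabilities are bounded by geometric series. By (9), the discrete orbits converge almost surely to $x$. Together with (12), this gives $\max_k|x_k-x(t_k)|\prec h^{3/4}$. The error is bounded by $2MT$, so (ii) follows. ∎

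## 6. Examples showing sharpness

**Example 6.1.** Let $n=m=1$, $\dot x=w$, $K=[0,1]$, $g=0$ and $x^0=0$. Then $x(T)$ is the time that $W$ spends above zero. The order 3/4 for approximating this functional is known (see the discussion in [8], and [18] for related lower bounds), and we recall the argument.

Given $W_0,\dots,W_N$, the Brownian bridges between grid points are independent. By scaling and compactness, the contribution of $[t_k,t_{k+1}]$ has conditional variance at least $ch^2$ when $|W_k|,|W_{k+1}|\le\sqrt h$. This event has probability at least $c/\sqrt{k+1}$. Hence

$$
\mathbb E\operatorname{Var}\big(x(T)\mid W_0,\dots,W_N\big)\ge ch^{3/2}.
$$

No method based on these grid values can therefore have mean-square order above 3/4 for all problems satisfying (A).

We now show that neither the roughness of $W$ nor the Lipschitz condition on $g$ can be relaxed on the Hölder scale.

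**Theorem 6.2.** *Let $x=(s,y)\in\mathbb R\times\mathbb R^2$, with $\dot s=1$, $\dot y=w$ and $x^0=0$. Let $K$ be the closed disc of radius 2 about the origin.*

(a) *Let $v$ be any continuous planar process with $v(0)=0$ whose modulus of continuity almost surely satisfies*

$$
\omega(\tau)=O\big(\sqrt\tau\,(\log(1/\tau))^{-\beta}\big)\quad\text{for some }\beta>1/2 .
$$

*Then there is a deterministic $g$, satisfying (A) and strongly convex in $w$, such that DOP($v$) almost surely has two solutions with different states.*

(b) *There is a deterministic continuous $g$, strongly convex in $w$ and $\alpha$-Hölder in $x$ for every $\alpha<1$, uniformly in $w\in K$, such that DOP($W$) almost surely has two solutions with different states.*

*Proof.* We construct a random objective, independent of $v$, and then fix one realization. In case (b), $v=W$.

**Step 1: the objective.** Put $\Lambda_j=1$ in case (a) and $\Lambda_j=4^j$ in case (b). For $j\ge j_0$ define

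$$
\tau_j=2^{-2^j},\quad\lambda_j=\tau_j^{5/4},\quad\mu_j=\Lambda_jj^{-2}(2^{-j}\tau_j)^{1/2},\quad a_j=\frac{\Lambda_j\tau_j}{\mu_j}=j^2(2^j\tau_j)^{1/2}.
$$

In both cases, almost surely,

$$
\omega(\tau_j)=o(\mu_j). \tag{14}
$$

In case (b) this follows from Lévy's modulus of continuity.

Let $N_j=\lceil j^{-2}/\tau_j\rceil$ and $T_j=\sum_{i\ge j}N_i\tau_i$. Divide $[T_{j+1},T_j]$ into $N_j$ cells of length $\tau_j$. To each cell attach a uniform unit vector $e$ and a uniform phase $\vartheta\in[0,2\pi)$, all independent. Let $e^\perp$ be the rotation of $e$ through a right angle. Fix a smooth $\chi\ge0$ with support in $(0,1)$ and integral 1.

On a cell $[s_0,s_0+\tau]$, dropping the index $j$ and writing $t=s-s_0$, set

$$
F(s,y,z)=\Lambda\lambda\,\chi(t/\tau)\sin\Psi,\qquad\Psi=\frac{\langle e^\perp,y-tz\rangle}{\lambda}+\frac{\langle e,z\rangle}{\mu}+\vartheta .
$$

Set $F=0$ for all other $s$. Then

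$$
\nabla_zF=\Lambda\chi(t/\tau)\cos\Psi\,\Big(\frac\lambda\mu e-te^\perp\Big).
$$

Both $\nabla_zF$ and $\nabla_z^2F=O(\Lambda\lambda/\mu^2)$ tend to zero uniformly as $j\to\infty$. Choose $j_0$ so that $T_{j_0}\le T$, $|\nabla_zF|\le1$ and $|\nabla_z^2F|\le1/2$. Define

$$
g(s,y,w)=\sup_{z\in\mathbb R^2}\big\{\langle z,w\rangle-\tfrac12|z|^2-F(s,y,z)\big\}.
$$

This function is uniformly strongly convex in $w$. For $w\in K$, the supremum is attained in $|z|\le3$. In that region, on the cells of index $j$, we have $|F|\le C\Lambda_j\lambda_j$ and $|D_{s,y}F|\le C\Lambda_j$. Also, $F$ vanishes at the ends of each cell.

Thus $g$ is Lipschitz in $x$ in case (a). In case (b) it is $\alpha$-Hölder in $x$, because $\sup_j\Lambda_j\lambda_j^{1-\alpha}<\infty$. By convex duality, while $|v(s)|\le1$, problem (1) is the equation

$$
\dot y=v(s)+\nabla_zF(s,y,v(s)). \tag{15}
$$

Its right side is continuous, and it is Lipschitz in $y$ away from $s=0$.

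**Step 2: one cell.** Fix a path $v$ with $v(0)=0$ that satisfies (14). The symbols $o(\cdot)$ below refer to $j\to\infty$ and are uniform in the cell, its random parameters and the starting points. Write $v_t=v(s_0+t)$. Along a solution of (15),

$$
\Psi_t=\Psi_0+\frac1\lambda\int_0^t\langle e^\perp,v_u-v_t\rangle\,du+\frac{\langle e,v_t-v_0\rangle}{\mu}-\frac\Lambda\lambda\int_0^tu\chi(u/\tau)\cos\Psi_u\,du .
$$

The two middle terms do not depend on $y$ or $\vartheta$. They are $o(1)$, by (14) and $\tau\mu/\lambda\to0$. Since $\Lambda\tau^2/\lambda\to0$, we get $\Psi_t=\Psi_0+o(1)$ and $\partial\Psi_t/\partial\Psi_0=1+o(1)$.

The flow across the cell therefore has the form

$$
y\mapsto y+\int_0^\tau v_t\,dt+\lambda Z(\Psi_0),\qquad Z'(\Psi_0)=-a\big(e\sin\Psi_0+o(1)\big),
$$

where the function $Z$ is $2\pi$-periodic and does not depend on $\vartheta$.

Take two fixed points with difference $r\mathbf u$, where $|\mathbf u|=1$ and $0<r\le\tau^2=o(\lambda)$. After the cell their difference is $r(\mathbf u+\xi)$, where

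$$
\xi=\frac\lambda r\Big[Z\Big(\Psi_0+\frac{r\langle e^\perp,\mathbf u\rangle}\lambda\Big)-Z(\Psi_0)\Big]=-a\langle e^\perp,\mathbf u\rangle\,e\sin\Psi_0+o(a).
$$

Given $e$, the phase $\Psi_0$ is uniform modulo $2\pi$. Hence $\mathbb E\xi=0$ exactly, while

$$
\mathbb E|\xi|^2=\frac{a^2}4+o(a^2),\qquad\mathbb E\langle\mathbf u,\xi\rangle^2=\frac{a^2}{16}+o(a^2).
$$

For large $j$, Taylor's formula gives

$$
\mathbb E|\mathbf u+\xi|^{-1}=1-\tfrac12\mathbb E|\xi|^2+\tfrac32\mathbb E\langle\mathbf u,\xi\rangle^2+O(a^3)\le1-\frac{a^2}{40}.
$$

A connected compact set of diameter $d>0$ contains two points at distance $\min\{d,\tau^2\}$. The diameter $d'$ of its image therefore satisfies

$$
\mathbb E[1/d']\le(1-a^2/40)/d+\tau^{-2}. \tag{16}
$$

**Step 3: separation from a single point.** Start (15) at time $T_i$ from the closed disc of diameter $\tau_i^3$ about the origin. For $j\le i$, let $d_{i,j}$ be the diameter of its image at time $T_j$. The cells are independent, so (16) can be iterated conditionally. Since $N_ja_j^2\ge j^22^j$, for large $j<i$,

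$$
\mathbb E[1/d_{i,j}]\le e^{-j^22^j/40}\,\mathbb E[1/d_{i,j+1}]+40a_j^{-2}\tau_j^{-2}.
$$

Now $\tau_{j+1}^{-3}=2^{6\cdot2^j}$, and $40a_j^{-2}\tau_j^{-2}\le\tau_j^{-3}/2$ for large $j$. Downward induction gives $\mathbb E[1/d_{i,j}]\le\tau_j^{-3}$ for all $i\ge j\ge j_1$, where $j_1$ depends only on $v$. We also take $j_1$ so large that $|v|\le1$ on $[0,T_{j_1}]$.

By Fatou's lemma, almost surely $\limsup_id_{i,j}>0$ for all large $j$. Fix such a $j$. Along a subsequence of $i$, there are pairs of trajectories on $[T_i,T_j]$ whose starting points tend to zero and whose endpoints stay a fixed distance apart. By the Arzelà–Ascoli theorem, a further subsequence converges to two distinct solutions of (15) with $y(0)=0$. The minimizer over $K$ is a continuous function of $(x,v)$, so Peano's theorem continues both to solutions of (1) on $[0,T]$.

The event that $\limsup_id_{i,j}>0$ for all large $j$ is jointly measurable in $v$ and the cell parameters. By Fubini's theorem, some realization of the parameters works for almost every $v$. ∎

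## 7. Conclusions

Under (A), an arbitrarily small Brownian linear term in the objective gives existence, uniqueness and Hölder stability for the differential optimization problem. From a fixed initial point, the unmodified time-stepping algorithm attains the optimal order 3/4, up to an arbitrarily small loss. In the class (A), taken over all dimensions, 1/2 is the critical Hölder exponent for random linear perturbations starting at zero.

The counterexamples use two controls and objectives that are only required to be convex in the control. We have not determined the critical exponent for a single control, or for the smaller class of jointly convex objectives considered in [19].
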